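# Regular Inference for State Machines with Dependent Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berg, Jonsson and Raffelt infer state machines whose messages carry Boolean parameters, at a cost governed by the few parameters that each state tests. Their algorithm must be able to change any single parameter of a message. We determine how far this result extends when only well-formed messages can be sent. Let well-formedness be a known conjunction of equalities, constants, and constraints from a fixed finite set $\Gamma$ of Boolean relations, and let each state test at most $k$ of the $d$ parameters. There are three cases. If $\Gamma$ is bijunctive, affine, or implicative hitting-set bounded, the number of queries is polynomial in the number of transitions and logarithmic in $d$ and in the counterexample length. For every other Horn or dual Horn language, hypotheses with disjoint guards and at most $d^\beta$ transitions require $d^{\Omega(k/\beta)}$ queries in the worst case, whereas prioritized guards allow inference in polynomial time. For all remaining $\Gamma$, $d^{\Omega(k)}$ queries are required even with prioritized guards and $2^{d^{\Omega(1)}}$ transitions. The lower bounds hold for large $d$, for $k$ up to a small power of $d$, and for $\beta\ge1$ up to a small fraction of $k$. They are unconditional and apply to randomized learners and three-state targets.

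## 1 Introduction

A model of a protocol entity can be built from observations by regular inference [Ang87]. A *Learner* asks membership queries, which run the system under test (SUT) on a word, and equivalence queries, which return a counterexample to a hypothesized model. Protocol messages have many parameters, so the alphabet is far too large to enumerate.

Berg, Jonsson and Raffelt [BJR06] overcome this for Boolean parameters. When two messages have different effects, they search between them for a *witnessing pair*, two messages that have different effects and differ in only one parameter. That parameter is then added to a guard. The cost is exponential only in the number of parameters that a state tests.

This search presupposes that the parameters are independent. In practice, one flag may require another, a bit may be a checksum, and several bits may encode one enumerated value. An ill-formed message is typically discarded before it reaches the state machine, so it reveals nothing. Dependencies also arise in the extension proposed at the end of [BJR06], where input and output parameters are placed in one symbol. Witnessing pairs may then fail to exist, and it is unclear whether some other method can replace them.

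In this paper, we answer this question for every finite language of Boolean constraints. Suppose that each state tests at most $k$ of $d$ parameters, so that exhaustive search tries about $d^k$ sets of parameters. Our results are as follows.

1. For four families of languages, including binary clauses and parity checks, the number of queries remains logarithmic in $d$.
2. For every other language there are formats on which hypotheses of polynomial size require $d^{\Omega(k)}$ queries, for $k$ between a large constant and a small power of $d$. Exhaustive search is then optimal up to a constant factor in the exponent. The single relation $p_1\leftrightarrow p_2\wedge p_3$ is enough to cause this.
3. If hypotheses may have overlapping guards ordered by priority, then exactly the Horn and dual Horn languages become tractable in addition.

Argyros and D'Antoni [AD18] reduce the inference of symbolic automata to the inference of their guards. Fisman, Frenkel and Zilles [FFZ23] prove a converse, and derive a negative result for guards that are arbitrary propositional formulas. Functions of few independent parameters are easy to learn with membership queries [BHL95, Dam00]. Guijarro, Lavín and Raghavan [GLR99] show that they cannot be learned efficiently as decision trees from equivalence queries alone. Our lower bounds show that local dependencies can be as harmful as withdrawing membership queries. Koch, Strassle and Tan [KST24] prove conditional time bounds for learning trees from examples on a linear subspace. Dalmau [Dal99] and ten Cate [tC26] classify learning problems in the style of Schaefer [Sch78]. In their work the formula is the unknown target, whereas here it is known and limits the queries. We know of no earlier classification in this setting.

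*Organization.* Section 2 recalls parameterized systems and introduces message formats. Section 3 states the classification. Section 4 presents the algorithms and Section 5 the lower bounds. Section 6 concludes.

## 2 Parameterized Systems and Message Formats

We first recall the model of [BJR06]. A *symbol* has the form $\alpha(x)$, where $\alpha$ is an action of some arity $d$ and $x\in\{0,1\}^d$. A *guard* is a conjunction of literals over the parameters $p_1,\dots,p_d$.

A *parameterized system* is a finite automaton whose transitions are labeled by an action and a guard. For each state and action, every $x\in\{0,1\}^d$ must satisfy exactly one guard. The system is *expanded* if, for each state and action, all guards mention the same parameters. A state that tests $j$ parameters of an action then has $2^j$ transitions for it.

We also consider *prioritized systems*. Here the guards of a state and action are ordered, every $x$ satisfies at least one, and the first satisfied guard is taken. Every parameterized system is a prioritized system.

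**Definition 1 (Format).** Let $\Gamma$ be a finite set of Boolean relations. A *$\Gamma$-format* is a satisfiable conjunction of constraints of the forms $R(p_{i_1},\dots,p_{i_s})$ with $R\in\Gamma$, $p_i=p_j$, $p_i=0$, and $p_i=1$. Its solutions are called *well-formed*. □

Each action has a format, which the *Learner* knows. Membership queries and counterexamples consist of well-formed symbols. Inference ends when an equivalence query proposes a hypothesis that agrees with the SUT on all such words.

Throughout, the SUT is an expanded system with $n$ states and $m$ transitions, in which each state tests at most $k$ parameters of each action. The algorithms are not told $n$, $m$ or $k$. We let $d\ge2$ bound the arities and $c\ge2$ bound the lengths of counterexamples.

## 3 Inference with Dependent Parameters

We say that $\Gamma$ is *closed* under an operation if each of its relations is closed under applying the operation coordinatewise. The solution set of every $\Gamma$-format is then closed under each of the operations below that preserves $\Gamma$.

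**Definition 2.** $\Gamma$ is *tame* if it is closed under one of
$$\mathrm{maj}(x,y,z),\qquad x\wedge(y\vee z),\qquad x\vee(y\wedge z),\qquad x\oplus y\oplus z .$$
It is *of Horn type* if it is not tame but is closed under $\wedge$ or under $\vee$. Otherwise it is *wild*. □

The first operation characterizes the bijunctive languages, the next two the implicative hitting-set bounded ones, and the last the affine ones. The relation $p_1\leftrightarrow p_2\wedge p_3$ is of Horn type. The relation "exactly one of $p_1,p_2,p_3$" is wild.

**Theorem 1 (Classification Theorem).** *There is an absolute constant $\gamma>0$ such that the following hold for every finite $\Gamma$.*

1. *If $\Gamma$ is tame, then $m^{O(1)}\log d\,\log c$ queries suffice, with expanded hypotheses. The time is polynomial if $\Gamma$ is closed under one of the first three operations of Definition 2.*
2. *If $\Gamma$ is of Horn type, then inference is possible in polynomial time with prioritized hypotheses. However, if $1\le\beta\le\gamma k$ and hypotheses are parameterized systems with at most $d^\beta$ transitions, then $d^{\gamma k/\beta}$ queries are necessary.*
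3. *If $\Gamma$ is wild, then $d^{\gamma k}$ queries are necessary, even if hypotheses are prioritized systems with up to $2^{d^\gamma}$ transitions.*
4. *For every $\Gamma$, $m^{O(1)}(d+1)^k\log c$ queries suffice, with expanded hypotheses.*

*The algorithms are deterministic, and their hypotheses have at most $m$ transitions. Each lower bound holds for all sufficiently large $d$ (depending on $\Gamma$) and $1\le k\le d^\gamma$, for some $\Gamma$-format of arity $d$. It applies to randomized Learners with success probability $2/3$, on targets with one action, three states and $2^k+2$ transitions.*

The counterexamples used in the lower bounds have length one. Taking $k=\lceil\log_2 d\rceil$ gives targets with $O(d)$ transitions, and hence the following.

**Corollary 1.** *Inference with polynomially many queries and parameterized hypotheses of polynomial size is possible for all $\Gamma$-formats if and only if $\Gamma$ is tame. With prioritized hypotheses, it is possible if and only if $\Gamma$ is not wild.* □

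We use one fact from universal algebra. A $\Gamma$-format *defines* a relation if the relation is a projection of its solution set. The parameters projected away are called *auxiliary*, and their values in a solution form a *witness*.

**Fact 1.** *If $\Gamma$ is wild, every nonempty Boolean relation is defined by a $\Gamma$-format. If $\Gamma$ is of Horn type and closed under $\wedge$, the same holds for every nonempty relation closed under $\wedge$.*

Indeed, a nonempty relation is definable exactly when it is closed under all idempotent operations that preserve $\Gamma$ [Gei68]. By Post's classification [Pos41, BCRV03], an idempotent clone containing none of the four operations of Definition 2 is generated by $\wedge$, is generated by $\vee$, or contains only projections.

## 4 Algorithms for Inference with Dependent Parameters

In this section, we prove the upper bounds. We first separate the inference of states from that of guards, following [AD18] and using the counterexample analysis of [RS93].

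A *guard learner* is given a format with solution set $D$. It must identify a function $f$ on $D$, with arbitrary values, that depends only on an unknown set $F^*$ of $j$ parameters. It may ask for values $f(x)$ with $x\in D$. It may also propose a *table*, which is a list of guards labeled by values it has seen. An incorrect table is answered by some $x\in D$ on which it is wrong, together with $f(x)$.

**Lemma 1.** *Suppose a guard learner makes at most $T(j)$ queries and proposals, and its tables have at most $2^j$ guards. Then the SUT can be inferred with $O\big(n(n+\log c)\sum T(j)\big)$ queries, where the sum ranges over its state-action pairs. Hypotheses are assembled from the tables and have at most $m$ transitions. The overhead in time is polynomial.*

*Proof.* Let $L(w)$ be the answer to the membership query $w$. Maintain a set $S$ of prefixes and a set $W$ of suffixes, both initially $\{\varepsilon\}$. Put $\mathit{row}(u)=(L(uv))_{v\in W}$. The words in $S$ will always have distinct rows, so they reach distinct states of the SUT.

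In each phase, start a fresh guard learner on $x\mapsto \mathit{row}(u\alpha(x))$ for every $u\in S$ and action $\alpha$. This function depends only on the parameters tested in the state reached by $u$. If a word with a new row is encountered, add it to $S$ and begin a new phase. Otherwise the proposed tables form a hypothesis with state set $S$, in which $u$ is accepting when $L(u)$ holds.

Given a counterexample $a_1\cdots a_\ell$, let $u_i$ be the hypothesis state after $i$ symbols. Since $L(u_0a_1\cdots a_\ell)\neq L(u_\ell)$, binary search finds $i$ with
$$L(u_{i-1}a_iv)\ne L(u_iv),\qquad v=a_{i+1}\cdots a_\ell .$$
If $\mathit{row}(u_{i-1}a_i)\neq \mathit{row}(u_i)$, we have found either a new row or a counterexample for one guard learner. Otherwise, add $v$ to $W$ and $u_{i-1}a_i$ to $S$, and begin a new phase.

There are at most $n$ phases, and $|W|\le n$. Each query or proposal of a guard learner therefore costs $O(n+\log c)$ queries. □

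Since $\sum2^j=m$, it remains to give suitable guard learners. For a set $F$ of parameters, an *$F$-table* has one guard for each assignment to $F$. It is filled in from one well-formed vector for each assignment that occurs in $D$. The other guards receive an arbitrary value already seen.

*Arbitrary formats.* Propose an $F$-table for every $F$, in order of increasing size. This gives $T(j)\le(2^j+1)(d+1)^j$ and proves part 4.

*The first three tame operations.* Call two parameters *twins* if they are equal throughout $D$ or complementary throughout $D$. We claim that any $x,y\in D$ are joined by a path in $D$ that changes one class of twins per step and changes each coordinate at most once. Related properties of solution spaces are studied in [GKMP09].

It suffices to find a vector of $D$ strictly between $x$ and $y$ whenever they differ in two parameters that are not twins. Some $w\in D$ differs from both $x$ and $y$ on this pair of parameters, and $\mathrm{maj}(x,y,w)$ is then strictly between them. This settles the first operation. For the second, $D$ is closed under $\wedge$. If $x$ and $y$ are incomparable, use $x\wedge y$. If $x<y$, use $y\wedge(x\vee w)=\mathrm{maj}(x,y,w)$. The third operation is dual.

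Now start with $F=\emptyset$ and propose an $F$-table. A counterexample yields $x,y\in D$ that agree on $F$ and have $f(x)\ne f(y)$. Binary search along the path finds a step at which $f$ changes. The class changed in this step meets $F^*$ and is disjoint from $F$. Add one of its members to $F$ and repeat. Thus $|F|\le j$ and $T(j)=O(2^j+j\log d)$. All required vectors can be found by solving 2-SAT, Horn or dual Horn instances.

*Affine formats.* An assignment to at most $2i$ parameters that occurs in $D$ occurs in at least a $4^{-i}$ fraction of $D$. By a union bound, some $U_i\subseteq D$ of size $O(4^i(i+1)\log d)$ realizes all these assignments.

For $i=0,1,\dots$, query $U_i$. If some $F$ with $|F|\le i$ determines $f$ on $U_i$, propose the corresponding $F$-table. For $i=j$ such an $F$ exists. Its table is correct, because every $x\in D$ agrees on $F\cup F^*$ with a member of $U_j$. Hence $T(j)=O(4^j(j+1)\log d)$, which completes part 1.

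*Horn formats with priorities.* Let $D$ be closed under $\wedge$; the other case is dual. We combine an observation table with the intersection step of [AFP92].

Maintain a set $C$ of contexts, initially containing only the all-one vector, and put $\mathit{sig}(x)=(f(x\wedge w))_{w\in C}$. Also maintain representatives in $D$ with distinct signatures, starting with the least element of $D$. The table lists the representatives $z$ by decreasing Hamming weight, with guard "$x\ge z$" and value $f(z)$. The last guard is replaced by *true*.

Let $x$ be a counterexample, and let $z'$ be the representative that the table selects for it. If $\mathit{sig}(x)$ is new, add $x$ as a representative. Otherwise $\mathit{sig}(x)=\mathit{sig}(z'')$ for a representative $z''\ne z'$.

Some representative $z$ now lies below exactly one of $x$ and $z''$. If $z''\not\le x$, take $z=z''$. If $z''\le x$, then $z'$ precedes $z''$ in the table, so $z'\not\le z''$, and we take $z=z'$. Thus one of $z\wedge x$ and $z\wedge z''$ equals $z$, and the other is some $y<z$.

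- If $\mathit{sig}(y)=\mathit{sig}(z)$, replace $z$ by $y$.
- Otherwise some $w\in C$ separates $y$ from $z$. Then $z\wedge w$ separates $x$ from $z''$. Add this context, and add $x$ as a representative.

Signatures depend only on $F^*$, so there are at most $2^j$ representatives and contexts. Each representative is lowered at most $d$ times. Hence $T(j)=O(4^jd)$, and the time is polynomial in $2^j$ and $d$. This proves the first half of part 2.

## 5 Formats That Require Many Queries

In this section, we prove the lower bounds. Each format comes with a function $g$ that no small hypothesis represents, although a random target agrees with $g$ at any given point with overwhelming probability. This is the method of approximate fingerprints and certificates [Ang90, HPRW96].

**Lemma 2.** *Let $g:D\to\{0,1\}$. Let $f$ be a random function of at most $k$ parameters with $\Pr[f(x)\ne g(x)]\le\xi$ for every $x\in D$. Suppose every permitted hypothesis disagrees with $g$ on some one-symbol word. Then a Learner with success probability $2/3$ needs at least $2/(3\xi)$ queries on some target with three states and $2^k+2$ transitions.*

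*Proof.* The target for $f$ reads its first symbol and moves to an accepting or a rejecting sink according to $f$. For each permitted hypothesis $h$, fix $x_h\in D$ on which $h$ disagrees with $g$. The *Oracle* returns $\alpha(x_h)$ whenever this is a counterexample.

Fix the coins of the *Learner*, and run it for $Q$ queries with all answers given according to $g$. These answers involve at most $Q$ vectors. With probability at least $1-Q\xi$, the function $f$ agrees with $g$ on all of them. The real run is then identical, and no hypothesis is accepted. Averaging gives a fixed $f$ with success probability at most $Q\xi$. □

### 5.1 A Sparse Graph

Given a large $d$, choose a prime $r$ with $d^{1/60}\le r\le d^{1/50}$, and put
$$N=r^{40},\qquad \delta=r^{-1/8}.$$
Our formats will have fewer than $r^{50}$ parameters. They are padded to arity $d$ by parameters fixed to $0$.

**Lemma 3.** *There is a connected graph $G$ on $N$ vertices, with all degrees between $r/4$ and $r$, such that:*

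- *(G1) any $v\le r^{33}$ vertices span at most $6v/5$ edges;*
- *(G2) any two disjoint sets of at least $\delta N$ vertices each are joined by at least $\delta^2rN/4$ edges.*

*Proof.* Include each edge independently with probability $r/(2N)$. The expected degree is much larger than $\ln N$, so connectivity and the degree bounds hold with probability $1-o(1)$. Property (G1) fails with probability at most
$$\sum_{v\le r^{33}}\Big(\frac{eN}{v}\Big)^v\Big(\frac{vr}{N}\Big)^{6v/5}\le\sum_{v\ge1}\big(e\,r^{-1/5}\big)^v=o(1).$$
By Chernoff's bound, (G2) fails with probability at most $3^N\exp(-\delta^2rN/16)=o(1)$. □

Let $tG$ be the disjoint union of $t\le\sqrt r$ copies of $G$. It also satisfies (G1). A vertex set is *scattered* if its members have pairwise distance at least $5$. It is *saturated* if every vertex outside it has at most one neighbor in it.

Every set $U$ with $|U|\le r^{32}$ has a saturated superset of size at most $3|U|$. To see this, repeatedly add a vertex that has two neighbors in the current set. After $i$ steps, (G1) gives $2i\le\frac65(|U|+i)$, so $i\le\frac32|U|$.

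Suppose each vertex $u$ has a set $\Omega_u$ of at most $r^2$ *views*. A *box* is a product $B=\prod_uB_u$ with $B_u\subseteq\Omega_u$. Its *support* is $\{u:B_u\ne\Omega_u\}$. The box is *wide* if its support has more than $r^{30}$ vertices, and *narrow* otherwise. A partial choice $\rho$ of views *misses* $B$ if $\rho_u\notin B_u$ for some $u$. As in [BP96], a random restriction removes the wide boxes.

**Lemma 4.** *For any family of at most $e^r$ wide boxes, there is a scattered set $R$ with $|R|\le r^{30}$ such that a uniformly random choice of views on $R$ misses all of them with probability at least $1/2$.*

*Proof.* Mark each vertex independently with probability $r^{-11}$, and choose independent uniform views $\rho_u$. Let $R$ consist of the marked vertices that have no other marked vertex within distance $4$.

A ball of radius $i$ has at most $r^{i+1}$ vertices. The support of a wide box $B$ therefore contains $r^{21}$ vertices at pairwise distance at least $9$. For these vertices, the events "$u\in R$ and $\rho_u\notin B_u$" are independent, and each has probability at least $r^{-13}/2$.

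Hence all boxes are missed, except with probability $\exp(r-r^8/2)$. Also $\mathbb E|R|\le r^{29.5}$, so $|R|\le r^{30}$ with probability $1-o(1)$. Averaging gives the required $R$. □

### 5.2 Wild Languages

*The format.* There is one main parameter for each edge of $G$. For every four edges at a common vertex, we require that the number of ones among them is not two. By Fact 1, each requirement can be expressed in $\Gamma$ with a constant number of fresh auxiliary parameters.

In a solution, all but at most one of the edges at each vertex have the same value, which we call the *color* of the vertex. An edge joining different colors is the exception at one of its ends, so there are at most $N$ such edges. By (G2), one color occurs on more than $(1-\delta)N$ vertices. Let $g(x)$ be that color.

*The targets.* At most $\delta Nr+N$ edges have a value different from $g(x)$. There are at least $Nr/8$ edges, so this is a fraction of at most $9\delta$. Let $f$ be the majority of $k$ independent random edges, with ties resolved as $0$. Its error at any $x\in D$ is at most
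$$\xi=2^k(9\delta)^{k/2}\le r^{-k/20}\le d^{-k/1200}.$$

**Lemma 5.** *No prioritized system with at most $e^r$ transitions agrees with $g$ on all well-formed one-symbol words.*

*Proof.* Fix one witness for each allowed 4-tuple, and consider only solutions that use these witnesses. A view at $u$ is an assignment to its edges with at most one exception. Every parameter is a function of the view at one vertex. Thus each guard of the initial state corresponds to a box.

By Lemma 4, some choice $\rho$ of views on a scattered set $R$ misses all the wide boxes. Setting all edges that do not meet $R$ to $0$ extends $\rho$ to a solution. Take the first guard that is satisfied by some solution $x$ extending $\rho$. Its box is narrow.

Let $U$ be a saturated set of at most $6r^{30}$ vertices that contains $R$ and the support of this box. For $b\in\{0,1\}$, let $x^b$ agree with $x$ on all edges meeting $U$, and have value $b$ on the other edges. Since $U$ is saturated, $x^b$ is a solution in which every vertex outside $U$ has color $b$. Hence $g(x^b)=b$.

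Both $x^0$ and $x^1$ extend $\rho$ and satisfy the chosen guard, and neither satisfies an earlier one. The system therefore gives them the same answer. □

Lemmas 2 and 5 prove part 3 of Theorem 1. They also limit what can be gained by placing inputs and outputs in one symbol, as proposed in [BJR06].

**Corollary 2.** *For large $d$ there are formulas $\varphi_1,\dots,\varphi_d$ of polynomial size with the following property. If the well-formed symbols are $\alpha(x,y)$ with arbitrary input $x\in\{0,1\}^d$ and output $y=\varphi(x)$, and guards may test both, then the bound of Theorem 1(3) holds even when $\varphi$ is known.*

*Proof.* Let $\Phi$ be the format above, with the four-edge constraints imposed directly. Put $\varphi_i(x)=x_i\wedge\Phi(x)$. The zero vector satisfies $\Phi$, so $y$ always does. Apply Lemma 2 to $g(y)$ and $f(y)$. A hypothesis agreeing with $g(y)$ would, after identifying each $y_i$ with $x_i$, contradict Lemma 5. □

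### 5.3 Languages of Horn Type

Assume that $\Gamma$ is of Horn type and closed under $\wedge$. The other case follows by complementing all parameters. By Section 4, the proof must now use that guards are disjoint. We do so through a system of linear equations that is consistent locally but very far from consistent globally.

*Coherent families.* For each vertex $u$ of $G$, choose distinct slopes $\lambda_{u,e}\in\mathbb F_r$ for its edges $e$. Given shifts $\tau_{u,e}\in\mathbb F_r$, define
$$\ell_{u,e}(a)=a_1+\lambda_{u,e}a_2+\tau_{u,e}\qquad(a\in\mathbb F_r^2).$$
A family of sets $S_u\subseteq\mathbb F_r^2$ is *coherent* if $\ell_{u,e}(S_u)=\ell_{v,e}(S_v)$ for every edge $e=uv$. Since $G$ is connected, the sets of a coherent family are all empty or all nonempty.

**Lemma 6.** *The shifts can be chosen so that every coherent family of nonempty sets has $|S_u|\le r^{1/4}$ for fewer than $3\delta N$ vertices.*

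*Proof.* Choose the shifts independently and uniformly. There are at most $(r^2+1)^{r^{1/4}N}$ ways to choose a vertex set $X$ together with nonempty sets $S_u$ of size at most $r^{1/4}$ for $u\in X$.

If $|X|\ge3\delta N$, then $X$ spans at least $r^{3/4}N/4$ edges by (G2). On each of these edges, independently, the two images intersect with probability at most $r^{-1/2}$. A union bound completes the proof. □

For each nonconstant affine function $h:\mathbb F_r^2\to\mathbb F_r$, define the *test set* $A_h=h^{-1}(\{0,\dots,\lfloor\delta r\rfloor-1\})$. Its density lies between $\delta/2$ and $\delta$. A uniformly random affine function has pairwise independent values. By Chebyshev's inequality, a set of more than $r^{1/4}=\delta^{-2}$ points is therefore disjoint from at most a $3\delta$ fraction of the test sets.

Fix an order on $\mathbb F_r^2$. Let $\mathcal A$ consist of the test sets, the lines, the singletons, and all nonempty initial segments of these sets. Then $|\mathcal A|\le r^6$, and every member has density at most $\delta$.

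*The format.* We work in $tG$, with the same slopes and shifts in each copy. The main parameters are $p_{u,A}$ for vertices $u$ and $A\in\mathcal A$. If $|A|\ge2$ and $a$ is the last element of $A$, we require
$$p_{u,A}\leftrightarrow p_{u,A\setminus\{a\}}\wedge p_{u,\{a\}} .\tag{1}$$
For each edge $e=uv$ and $b\in\mathbb F_r$, we require the parameters of the line $\ell_{u,e}^{-1}(b)$ at $u$ and of the line $\ell_{v,e}^{-1}(b)$ at $v$ to be equal.

Put $S_u=\{a:p_{u,\{a\}}=0\}$. The constraints (1) say that $p_{u,A}=1$ exactly when $S_u\cap A=\emptyset$. The equalities say that the family is coherent. Call a copy of $G$ *occupied* if its sets are nonempty, and let $g$ be the parity of the number of occupied copies.

By Fact 1, each instance of (1) can be expressed in $\Gamma$ with a constant number of fresh auxiliary parameters. Its allowed triples are $111$, $001$, $010$ and $000$. Fix witnesses for the first three. For $000$, use the meet of the witnesses for $001$ and $010$, which is a witness because $\Gamma$ is closed under $\wedge$.

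Every family $S$, coherent or not, now determines a vector $x(S)\in\{0,1\}^d$. This vector is well-formed exactly when $S$ is coherent. Each parameter belongs to one vertex $u$ and depends only on $S_u$; padding parameters are assigned arbitrarily. A literal belonging to $u$ has two properties.

- (P1) If it holds for all singletons $S_u$, then it holds for every $S_u$.
- (P2) If it fails for $S_u=\emptyset$, then it holds for at most a $\delta$ fraction of the singletons.

For (P1), a main parameter takes both values on singletons. For an auxiliary parameter, singletons realize the triples $111$, $001$ and $010$, and the witness for $000$ is the meet of two of their witnesses. For (P2), the parameter $p_{u,A}$ and the auxiliary parameters of its constraint (1) have the same values on $\{a\}$ as on $\emptyset$ unless $a\in A$. Both properties are trivial for padding parameters.

*The targets.* In each copy, choose $\lfloor k/t\rfloor$ independent uniform pairs $(u,h)$. Guess that the copy is occupied if one of the parameters $p_{u,A_h}$ is $0$, and let $f$ be the parity of the guesses.

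An unoccupied copy is always guessed correctly. In an occupied copy, a random $p_{u,A_h}$ equals $1$ with probability at most $6\delta$, by Lemma 6 and the property of test sets. The error at any $x\in D$ is therefore at most
$$\xi=t\,(6\delta)^{\lfloor k/t\rfloor}.\tag{2}$$

*Local distributions.* Let the views at each vertex be the points $\sigma_u\in\mathbb F_r^2$. Associate with each edge $e=uv$ the equation $\ell_{u,e}(\sigma_u)=\ell_{v,e}(\sigma_v)$. The next lemma adapts the construction of Grigoriev and Schoenebeck [Gri01, Sch08].

**Lemma 7.** *For each vertex set $U$ with $|U|\le r^{31}$ there is a distribution $P_U$ on the views of $U$, such that:*

- *$P_U$ satisfies the equations of all edges inside $U$;*
- *$P_U$ is uniform if $U$ is scattered;*
- *the marginal of $P_U$ on any $U'\subseteq U$ is $P_{U'}$.*

*Moreover, there is a linear functional $\tilde{\mathbb E}$ on functions of all views that equals expectation under $P_U$ on every function depending only on such a set $U$.*

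*Proof.* A *derivation* is a linear combination of a nonempty set of edge equations with nonzero coefficients. Its *boundary* is the set of vertices whose variables occur in the resulting equation. The slopes at a vertex are distinct, so a vertex meeting exactly one or two of the edges used belongs to the boundary.

Suppose a derivation touches $v\le r^{33}$ vertices and has $b$ boundary vertices. Summing degrees and using (G1) gives $3v-2b\le12v/5$. Hence
$$0<v\le 10b/3.\tag{3}$$
The boundary cannot be scattered. If it were, each boundary vertex would have a neighbor in the derivation that is outside the boundary, and this neighbor would have two further neighbors. The resulting sets of four vertices would be disjoint, giving $v\ge4b$, contrary to (3).

Let $I_U$ consist of the trivial equation and the results of all derivations that touch at most $r^{32}$ vertices and have boundary inside $U$. By (3), these derivations touch at most $4r^{31}$ vertices. Thus $I_U$ is closed under addition and is a vector space. By (3), it does not contain $0=1$. Let $P_U$ be uniform on its solutions.

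The first property holds because a single edge is a derivation. The second holds because $I_U$ is trivial when $U$ is scattered. The equations of $I_U$ involving only $U'$ are exactly those of $I_{U'}$. The solution set for $U$ therefore projects onto that for $U'$, which gives the third property.

Finally, define $\tilde{\mathbb E}$ on the Fourier characters. A character whose support $U$ has at most $r^{31}$ vertices receives its expectation under $P_U$, and all other characters receive $0$. Extend linearly. Consistency of the marginals gives the last assertion. □

**Lemma 8.** *A parameterized system that agrees with $g$ on all well-formed one-symbol words has at least $\delta^{-t}/2$ transitions.*

*Proof.* Let $H$ be the number of guards of the initial state. Since $\delta^{-t}\le e^r$, we may assume $H\le e^r$.

For a choice $\sigma$ of views, let $x(\sigma)$ be the vector of the singleton family $S_u=\{\sigma_u\}$. This vector need not be well-formed. For each guard, let $B_u$ be the set of views satisfying its literals at $u$. The guards partition all of $\{0,1\}^d$, so the resulting boxes partition the choices $\sigma$.

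Apply Lemma 4 to the wide boxes, and let $K$ be the event that the views on $R$ miss them all. Since $R$ is scattered, $\tilde{\mathbb E}[1_K]\ge1/2$. Also $1_K=\sum_{B\text{ narrow}}1_K1_B$, and each summand depends on at most $2r^{30}$ vertices. Lemma 7 gives
$$\tfrac12\le\sum_{B\text{ narrow}}\tilde{\mathbb E}[1_K1_B]\le\sum_{B\text{ narrow}}\tilde{\mathbb E}[1_B].$$
It now suffices to prove $\tilde{\mathbb E}[1_B]\le\delta^t$ for every narrow $B$.

Assume $\tilde{\mathbb E}[1_B]>0$. Let $U$ be a saturated superset of the support of $B$ with $|U|\le3r^{30}$. Choose views $\sigma_u\in B_u$ on $U$ that have positive probability under $P_U$. Define a family $S$ as follows.

- For $u\in U$, put $S_u=\{\sigma_u\}$.
- If $v\notin U$ is joined to $u\in U$ by an edge $e$, let $S_v$ be the line $\ell_{v,e}^{-1}(\ell_{u,e}(\sigma_u))$. There is at most one such edge.
- For every other vertex, put $S_v=\mathbb F_r^2$.

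This family is coherent. Edges inside $U$ satisfy their equations, and edges leaving $U$ are handled by construction. On every other edge both images are $\mathbb F_r$, because the slopes at a vertex are distinct. By (P1), the well-formed vector $x(S)$ satisfies the guard of $B$.

All $t$ copies are occupied in $S$. Emptying any one of them preserves coherence and changes $g$, so it must falsify the guard. Hence each copy $i$ contains a vertex $u_i$ at which some literal of the guard fails for the empty set. By (P2), $B_{u_i}$ has density at most $\delta$.

The vertices $u_1,\dots,u_t$ lie in different copies, so they form a scattered set. Their views are therefore independent and uniform, and $\tilde{\mathbb E}[1_B]\le\delta^t$. □

*Proof of the lower bound in part 2.* Take $\gamma=10^{-7}$ and $t=\lceil500\beta\rceil$. Then $t\le k\le d^\gamma\le\sqrt r$. Since $\delta\le d^{-1/480}$, we have $\delta^{-t}/2>d^\beta$ for large $d$. By Lemma 8, no permitted hypothesis agrees with $g$.

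For large $d$ we also have $6\delta\le d^{-1/500}$, and $\lfloor k/t\rfloor\ge k/(1002\beta)$. Thus (2) gives $\xi\le d^{-2\gamma k/\beta}$. Lemma 2 yields the required $d^{\gamma k/\beta}$ queries. This completes the proof of Theorem 1. □

## 6 Conclusions

We have determined which finite languages of Boolean dependencies allow the cost of inference to be governed by the parameters that are tested. Under binary clauses and implicative hitting-set constraints, a generalized search for witnessing pairs still works. Under parity checks, a different method keeps the number of queries small. Every other language has formats on which no *Learner* with parameterized hypotheses of polynomial size improves on exhaustive search by more than a constant factor in the exponent. For Horn dependencies, allowing priorities between guards restores polynomial time.

The lower bounds concern the worst format in a language, and a particular protocol may have an easier one. We have not optimized $\gamma$. Two questions remain open. Our algorithm for affine formats asks few queries, but we do not know whether it can be made to run in polynomial time. Also, Lemma 8 uses the requirement of [BJR06] that guards partition all parameter vectors. We do not know whether it survives if they need only partition the well-formed ones.

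## References

[AD18] Argyros, G., D'Antoni, L.: The learnability of symbolic automata. In: Proc. CAV (2018) 427–445

[AFP92] Angluin, D., Frazier, M., Pitt, L.: Learning conjunctions of Horn clauses. Machine Learning **9** (1992)

[Ang87] Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation **75** (1987) 87–106

[Ang90] Angluin, D.: Negative results for equivalence queries. Machine Learning **5** (1990)

[BCRV03] Böhler, E., Creignou, N., Reith, S., Vollmer, H.: Playing with Boolean blocks, part I. SIGACT News **34**(4) (2003)

[BHL95] Blum, A., Hellerstein, L., Littlestone, N.: Learning in the presence of finitely or infinitely many irrelevant attributes. J. Comput. Syst. Sci. **50** (1995)

[BJR06] Berg, T., Jonsson, B., Raffelt, H.: Regular inference for state machines with parameters. In: Proc. FASE (2006)

[BP96] Beame, P., Pitassi, T.: Simplified and improved resolution lower bounds. In: Proc. FOCS (1996)

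[Dal99] Dalmau, V.: A dichotomy theorem for learning quantified Boolean formulas. Machine Learning **35** (1999)

[Dam00] Damaschke, P.: Adaptive versus nonadaptive attribute-efficient learning. Machine Learning **41** (2000)

[FFZ23] Fisman, D., Frenkel, H., Zilles, S.: Inferring symbolic automata. Logical Methods in Computer Science **19** (2023)

[Gei68] Geiger, D.: Closed systems of functions and predicates. Pacific J. Math. **27** (1968)

[GKMP09] Gopalan, P., Kolaitis, P., Maneva, E., Papadimitriou, C.: The connectivity of Boolean satisfiability: computational and structural dichotomies. SIAM J. Comput. **38** (2009)

[GLR99] Guijarro, D., Lavín, V., Raghavan, V.: Exact learning when irrelevant variables abound. Information Processing Letters **70** (1999) 233–239

[Gri01] Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoretical Computer Science **259** (2001)

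[HPRW96] Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., Wilkins, D.: How many queries are needed to learn? J. ACM **43** (1996)

[KST24] Koch, C., Strassle, C., Tan, L.-Y.: Fast decision tree learning solves hard coding-theoretic problems. arXiv:2409.13096 (2024)

[Pos41] Post, E.: The Two-Valued Iterative Systems of Mathematical Logic. Princeton University Press (1941)

[RS93] Rivest, R., Schapire, R.: Inference of finite automata using homing sequences. Information and Computation **103** (1993) 299–347

[Sch78] Schaefer, T.: The complexity of satisfiability problems. In: Proc. STOC (1978)

[Sch08] Schoenebeck, G.: Linear level Lasserre lower bounds for certain k-CSPs. In: Proc. FOCS (2008)

[tC26] ten Cate, B.: Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961 (2026)
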